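\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\An}{\operatorname{An}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\nsq}{\not\sqsubseteq}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\sto}{\mathrel{{\ast}\!{\rightarrow}}}
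\newcommand{\ots}{\mathrel{{\leftarrow}\!{\ast}}}

\title{From Local Patterns to Cluster Effects: Complete Identification with Latent Variables and an Unknown Cluster Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identification of causal effects between clusters usually starts from a known cluster graph. We solve the problem when that graph is unknown and latent confounding is unrestricted. The inputs are the partial ancestral graph (PAG) of the micro-variables and a partition whose cluster graph is assumed to be acyclic. Together they can identify effects that neither the PAG alone nor cluster-level independence tests identify. We give a necessary and sufficient criterion for identifiability of a macro effect, and a polynomial-time algorithm that decides it and returns a formula. Completeness holds for the whole query, not just for single rules of a calculus. Any partial knowledge of the cluster order may be added, so singleton clusters give complete identification from a PAG with temporal or tiered knowledge. When no partition is supplied, there is a unique finest one whose cluster graph is guaranteed by the PAG to identify every macro effect, and we compute it in polynomial time.
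\end{abstract}

\section{Introduction}

Constraint-based discovery with latent variables returns a PAG, which describes a Markov equivalence class of maximal ancestral graphs (MAGs) \cite{RS02,Zhang08a}. Many questions, however, concern interventions on groups of variables. Cluster DAGs answer such questions once the graph between the groups has been specified \cite{Anand23}.

The L2C framework of Li \cite{Li26} proposes to join these two levels: learn micro-level structure under latent confounding, pass to clusters, and identify macro effects soundly, completely and in polynomial time. Two obstacles remain. First, the data determine a MAG only up to equivalence, and a directed edge of a MAG can conceal confounding. Many cluster graphs therefore fit the same data. Second, the completeness considered in \cite{Li26} is atomic. It concerns one rule application at a time and does not decide whether an effect is identifiable.

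One could ignore the clusters and run a complete algorithm for PAGs \cite{Jaber19}. This discards the basic assumption of the cluster DAG model, namely that the clusters can be ordered causally. That assumption couples the orientations of distant micro-edges, and Example~\ref{ex:path} shows that it can identify an effect in a PAG with no oriented edge at all. Using it fully means reasoning about exponentially many cluster orders, each with its own possibilities for confounding. Our contributions are as follows.

1) We characterize the topological orders of all members of a Markov equivalence class by two local conditions, and attach a canonical MAG to each order (Theorem~\ref{thm:order}).

2) We prove a sound and complete criterion for macro effects when the cluster graph is unknown (Theorem~\ref{thm:main}). This is the main result. Whenever the effect is identifiable, the ordinary ID algorithm on one canonical MAG gives a formula that is valid for all the candidate diagrams.

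3) We decide the criterion in polynomial time, with no bound on degrees, cluster sizes or the number of clusters (Theorem~\ref{thm:poly}). The same tools produce a canonical partition when none is given (Corollary~\ref{cor:finest}).

\section{Related Work}

\textbf{Identification from Equivalence Classes.} Identification in a known diagram is settled by the ID algorithm \cite{SP06,HV08}. Jaber, Zhang and Bareinboim \cite{Jaber19} give a complete algorithm for PAGs and a criterion based on invisible edges and hedges. Their work is the closest to ours, and our criterion has the same two-part form. Chen and Mooij \cite{CM26} allow selection bias. Perkovi\'c \cite{Perkovic20} allows background knowledge but no latent variables. We use Zhang's notion of visibility \cite{Zhang08b}, and our condition on edges leaving the treatment extends amenability \cite{Perkovic18}.

\textbf{Background Knowledge with Latent Variables.} Complete orientation procedures are known for tiers with no confounding between them \cite{Andrews20}, for local knowledge \cite{Wang22}, and for some restricted classes of graphs \cite{VP24}. Complete structure identification with general background knowledge is NP-hard \cite{BK26}. These results concern edge marks rather than effects. Our canonical MAG extends the construction of a MAG from a PAG in \cite{Zhang08a}. The idea of crossing an equivalence class by small changes is taken from \cite{ZS05}.

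\textbf{Cluster Level Inference and Discovery.} The calculi of \cite{Anand23,FA25,Yvernes25} take the cluster graph as input. So do Ruiz de Vargas et al.\ \cite{Ruiz25}, who use it to guide micro-level discovery. Cluster graphs are learned from cluster-level tests in \cite{PK17,Anand25} under causal sufficiency, and \cite{Wahl24} studies when faithfulness passes to groups.

To our knowledge, no complete identification procedure was known for an unknown cluster graph with latent variables, even for a known cluster order.

\section{Preliminaries}

\subsection{Notation}
Lowercase letters denote micro-variables, uppercase letters sets, and calligraphic letters graphs. The set of observed variables is $V$. We write $u\sto v$ for an edge with an arrowhead at $v$, and call it an edge \emph{into} $v$.

\subsection{Micro-Level Graphs}
A \emph{diagram} is an acyclic directed mixed graph on $V$. It may contain both $u\to v$ and $u\bi v$. A \emph{model} of a diagram is a structural causal model with finitely valued observed variables and a strictly positive observed law, in which every direct influence and every shared exogenous variable is shown by an edge. A model of a diagram is thus a model of any larger diagram.

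For $K\subseteq V$, let $\An(K)\supseteq K$ be its ancestors, $\pa(K)$ the set of all parents of its members, and $\sk(K)=K\setminus\pa(K)$ its sinks. A nonempty set is \emph{connected} if the bidirected edges inside it connect it. Maximal connected sets are \emph{districts}.

A \emph{collider walk} has two arrowheads at every interior position; a single edge qualifies. A collider walk between distinct vertices contains a collider path between them. A collider path is \emph{minimal} if no proper subsequence with the same ends is a collider path. It is \emph{inducing} if each interior vertex is an ancestor of an end. The \emph{MAG of a diagram} joins the ends of each inducing path, by $u\to v$ if $u\in\An(v)$ and by $u\bi v$ if neither is an ancestor of the other. It has the same ancestor relation and m-separations as the diagram \cite{RS02}. A MAG is itself a diagram and is its own MAG.

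Fix disjoint $X,Y\subseteq V$. Let $D(\G)$ be the set of ancestors of $Y$ in $\G[V\setminus X]$. A \emph{hedge} in $\G$ is a pair of connected sets $S\subseteq H$ with
\[
\sk(H)\subseteq S\subseteq D(\G),\qquad H\cap X\neq\emptyset .
\]
Let $\mathcal{A}(\G)$ be the family of sets $J$ with $\sk(K)\subseteq J\subseteq\sk(K)\cup\pa(K)$ for some connected $K$. Adding edges preserves hedges and membership in $\mathcal{A}$. We use four published facts.

\begin{itemize}
\item[(F1)] If $Z$ m-separates $p$ and $q$ in a MAG, so does $\An(Z\cup\{p,q\})\setminus\{p,q\}$. This is immediate from the augmentation criterion of \cite{RS02}.
\item[(F2)] Two MAGs have the same m-separations if and only if they have the same minimal collider paths \cite{Zhao05}. In particular, they then share adjacencies and unshielded colliders.
\item[(F3)] If $\G$ has a hedge, two of its models have the same observed law and different values of $P(Y\mid do(X))$. Otherwise ID returns, in polynomial time, a rational function $\Phi_\G$ of the observed law. It is defined at all positive laws and equals the effect in every model of $\G$ \cite{SP06,HV08}.
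\item[(F4)] Fix state space sizes $r_v$. The Zariski closure $\mathcal{V}(\G)$ of the observed laws of models of $\G$ is irreducible and has dimension $\sum_{J\in\mathcal{A}(\G)}\prod_{v\in J}(r_v-1)$ \cite{Evans18,ER19}.
\end{itemize}
The family in (F4) is often written using intrinsic sets $K$ only. This gives the same family, since passing from a connected set to its intrinsic closure adds no sink and loses no parent.

\begin{assumption}[Faithfulness]\label{ass:faith}
The conditional independences of the observed law are the m-separations of the true diagram. There is no selection bias.
\end{assumption}

The data then determine the equivalence class $\MM$ of the true MAG. Its PAG shows the adjacencies and exactly those edge marks that all members share \cite{Zhang08a}. From now on, \emph{member} and \emph{adjacent} refer to $\MM$.

\subsection{Macro-Level Abstraction}
We are given a partition of $V$ into clusters and a list, possibly empty, of precedences ``$C$ before $C'$'' between clusters. A total order on $V$ \emph{respects the clusters} if every cluster is an interval and the listed precedences hold. A diagram is \emph{admissible} if its MAG is in $\MM$ and one of its topological orders respects the clusters.

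\begin{assumption}[Admissibility]\label{ass:adm}
The true diagram is admissible.
\end{assumption}

With an empty list, this says exactly that the unknown cluster graph is acyclic, as in \cite{Anand23}. Confounding within and between clusters is unrestricted.

\begin{definition}[Identifiable macro effect]
Let $X$ be a union of clusters and $Y\subseteq V\setminus X$. The effect $P(Y\mid do(X))$ is \emph{identifiable} if any two models of admissible diagrams with the same observed law agree on it.
\end{definition}

As in \cite{Jaber19}, faithfulness serves to determine $\MM$, and identifiability then ranges over all models of the candidate diagrams.

\section{Method}

The method has three stages. It finds the possible orders, examines the edges leaving the treatment, and runs ID on one graph. Algorithm~\ref{alg} summarizes them.

\subsection{Orders from Local Patterns}
Let $\sq$ be the reflexive transitive closure of the relation ``$u\to v$ in some member''. It can be read from the PAG. Put $\dn K=\{u: u\sq v\text{ for some }v\in K\}$. If $u,v$ are adjacent and $v\nsq u$, every member has an arrowhead at $v$ on their edge. We call such an arrowhead \emph{definite}.

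\begin{definition}[Valid order and canonical MAG]
For a total order $\sigma$ on $V$, written $<$, let
\[
E_\sigma(v)=\{u: u\text{ is adjacent to }v,\ u<v,\ v\sq u\}.
\]
The order is \emph{valid} if, for every $v$, the vertices of $E_\sigma(v)$ are pairwise adjacent and none of them is a child of $v$ in every member. It is \emph{admissible} if it is valid and respects the clusters. The graph $\M_\sigma$ joins adjacent vertices $u<v$ by $u\to v$ if $u\sq v$, and by $u\bi v$ otherwise.
\end{definition}

Thus $\M_\sigma$ has an arrowhead at $v$ on the edge to $u$ exactly when it is definite or $u\in E_\sigma(v)$. An \emph{extension} of a MAG $\M$ is a diagram that is obtained by adding bidirected edges to $\M$ and still has MAG $\M$.

\begin{theorem}[Orders]\label{thm:order}
If $\sigma$ is valid, then $\M_\sigma\in\MM$. Conversely, let $\G$ be a diagram whose MAG is in $\MM$, and let $\sigma$ be a topological order of $\G$. Then $\sigma$ is valid and $\G\cup\M_\sigma$ is an extension of $\M_\sigma$.
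\end{theorem}

Each validity requirement concerns the predecessors of one vertex and survives when that set shrinks. The same is true of a precedence $u<v$, read as ``$v$ is not a predecessor of $u$''. We call this \emph{monotonicity}.

It yields a polynomial-time routine \textsc{Order} that finds an admissible order satisfying any given extra precedences between vertices, or reports that none exists. Build the order from the end. Repeatedly delete a cluster whose vertices can be deleted one by one, each meeting its requirements with the remaining vertices as predecessors. If a solution exists, the remaining cluster that comes last in it can always be deleted. For the same reason, greedy deletion within a deletable cluster cannot get stuck.

\subsection{Edges Leaving the Treatment}
For a vertex $d$, let $W_d$ be the set of vertices other than $d$ that are not adjacent to $d$.

\begin{definition}[Visible, relevant and firm edges]
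An edge $x\to d$ of $\M_\sigma$ is \emph{visible} if $\M_\sigma$ has a walk $w\sto c_1\bi\cdots\bi c_m=x$ with $m\ge1$, $w\in W_d$ and all $c_i\in\dn d$. For $x\in X$, the edge $x\to d$ is
\begin{itemize}
\item \emph{relevant} if, for some admissible $\sigma$, it lies in $\M_\sigma$ and $d\in D(\M_\sigma)$;
\item \emph{firm} if, for every admissible $\sigma$, it lies in $\M_\sigma$ and is visible there.
\end{itemize}
\end{definition}

Zhang \cite{Zhang08b} requires the $c_i$ to be parents of $d$. The proof of Lemma~\ref{lem:vis} shows that the two versions agree.

\subsection{Macro-Level Causal Inference}

\begin{theorem}[Complete identification]\label{thm:main}
Let $X$ be a union of clusters and let $\sigma$ be any admissible order. The effect $P(Y\mid do(X))$ is identifiable if and only if
\begin{itemize}
\item[(a)] every relevant edge is firm, and
\item[(b)] $\M_\sigma$ has no hedge.
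\end{itemize}
In that case it equals $\Phi_{\M_\sigma}(P)$ in every model of every admissible diagram. Given the PAG, both conditions can be decided in time polynomial in $|V|$.
\end{theorem}

\begin{example}\label{ex:path}
Let the PAG be the path $x'-w-x-y$ with no colliders, and let the clusters be $X=\{x,x'\}$, $\{w\}$ and $\{y\}$. Validity forbids $w$ to follow both $x$ and $x'$, so $w$ precedes $X$. It also forbids $x$ to follow both $w$ and $y$, so $y$ follows $X$. Hence $x\to y$ is firm and $P(y\mid do(x,x'))=P(y\mid x)$.

The PAG alone permits $y\to x\to w\to x'$. Cluster-level independences together with acyclicity permit $y\to x\to w\leftarrow x'$. In both of these diagrams $X$ has no effect on $y$.
\end{example}

With singleton clusters, $X$ is arbitrary and the precedences can express any partial temporal order, including tiers with confounding between them. With singleton clusters and no precedences, we are in the setting of \cite{Jaber19}.

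\begin{algorithm}[htbp]
\caption{Macro identification with an unknown cluster graph}\label{alg}
\KwData{PAG on $V$, partition, optional cluster precedences, query $(X,Y)$}
\KwResult{A formula for $P(Y\mid do(X))$, or a report that none exists}
\textbf{Step 1: Orders.} Find an admissible $\sigma$ with \textsc{Order}. If there is none, reject Assumption~\ref{ass:adm}\;
\textbf{Step 2: Treatment edges.} If some relevant edge is not firm (Section~\ref{sec:poly}), return ``not identifiable''\;
\textbf{Step 3: Macro inference.} Return the result of ID on $\M_\sigma$\;
\end{algorithm}

\section{Theoretical Analysis}

We first prove Theorem~\ref{thm:order} and study how visibility depends on the order. Theorems~\ref{thm:sound}, \ref{thm:complete} and~\ref{thm:poly} then give the three parts of Theorem~\ref{thm:main}.

\subsection{Equivalence Preservation}

\begin{lemma}\label{lem:walk}
Let $\G$ be a diagram whose MAG is in $\MM$. If $\G$ has a collider walk between $p\neq q$ with interior in $\dn\{p,q\}$, then $p$ and $q$ are adjacent.
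\end{lemma}

\begin{proof}
Otherwise take an inclusion-maximal set $Z$ that m-separates them. By (F1), $Z\cup\{p,q\}$ is closed under ancestors in every member, so it contains $\dn\{p,q\}$. A collider path contained in the walk is then m-connecting given $Z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Call a collider path \emph{definite} if all arrowheads at its interior vertices are definite.

First, every minimal collider path in a member $\M$ is definite. Suppose that an interior vertex $v$ has a path neighbor $u$ with $v\sq u$. Choose such a pair with $u$ latest in a topological order of $\M$. Moving from $v$ away from $u$, let $w$ be the first vertex that is an end or satisfies $w\nsq u$. Lemma~\ref{lem:walk} makes $w$ and $u$ adjacent. If $u\to w$, the vertex $c$ visited just before $w$ has $c\sq u\sq w$, contradicting the choice of $u$. So the edge is into $u$. It is also into $w$ unless $w$ is an end. It therefore shortens the collider path, a contradiction.

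Second, let $\sigma$ be valid. We show that every minimal collider path in $\M_\sigma$ is definite. Otherwise let $v$ be the earliest interior vertex with a path neighbor $u\in E_\sigma(v)$. If both neighbors qualify, let $u$ be the later one. By validity, some member $\M$ has $u\sto v$. List the path from $v$ away from $u$ as $v,c_1,c_2,\ldots$. Let $c_j$ be the first vertex that is an end, satisfies $c_j\nsq u$, or is later than $v$. Then $c_1,\ldots,c_{j-1}$ lie in $\dn u$ and carry definite arrowheads on both sides. We claim that $c_j\sto u$ in $\M_\sigma$.
\begin{itemize}
\item If $j=1$ and $c_1\in E_\sigma(v)$, then $c_1$ is adjacent to $u$ by validity, and $c_1<u$.
\item If $j=1$ and $v\nsq c_1$, apply Lemma~\ref{lem:walk} to $c_1\sto v\ots u$ in $\M$. Also $u\nsq c_1$, because $v\sq u$.
\item If $j\ge2$, then $u\nsq c_j$, because $c_{j-1}\sq u$ and $c_{j-1}\nsq c_j$. If $c_1\sto v$ in $\M$, then $c_j,\ldots,c_1,v,u$ is a collider path of $\M$. Otherwise $v\to c_1$ in $\M$, so $c_1\in E_\sigma(v)$ is adjacent to $u$. Since $v$ is not an ancestor of $u$ in $\M$, that edge is into $c_1$, and $c_j,\ldots,c_1,u$ is a collider path of $\M$. Lemma~\ref{lem:walk} applies in both cases.
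\end{itemize}
Unless $c_j$ is an end, we have $c_j\nsq u$ or $u<v<c_j$, so the edge is also into $c_j$. This again contradicts minimality.

The graph $\M_\sigma$ is ancestral, since a directed path from $u$ to $v$ implies $u<v$ and $u\sq v$. An inducing path in it has a minimal subsequence, which is definite and hence is a collider path in every member. Its ends are adjacent by Lemma~\ref{lem:walk}, so $\M_\sigma$ is maximal. In $\M_\sigma$ and in each member, the minimal collider paths are now exactly the definite collider paths with no definite proper subsequence between the same ends. By (F2), $\M_\sigma\in\MM$.

For the converse, let $\M$ be the MAG of $\G$. The order $\sigma$ is topological for $\M$, so every $u\in E_\sigma(v)$ has $u\sto v$ in $\M$. Any two such vertices are adjacent by Lemma~\ref{lem:walk}. Thus $\sigma$ is valid. Every directed edge of $\G$ lies in $\M_\sigma$, and every arrowhead of $\M_\sigma$ is present in $\M$.

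Take an inducing path of $\G\cup\M_\sigma$ with ends $p,q$, and replace each edge of $\M_\sigma$ on it by an inducing path of $\G$. No arrowhead is lost, since an inducing path from $u$ to $v$ that starts with a tail makes $u$ an ancestor of $v$. The result is a collider walk of $\G$ inside $\dn\{p,q\}$. So $p$ and $q$ are adjacent, and $\G\cup\M_\sigma$ has MAG $\M_\sigma$.
\end{proof}

The next lemma is essentially due to Zhang \cite{Zhang08b}.

\begin{lemma}\label{lem:vis}
An edge $x\to d$ of $\M_\sigma$ is invisible if and only if adding $x\bi d$ gives an extension.
\end{lemma}

\begin{proof}
A walk witnessing visibility, followed by $x\bi d$, would contradict Lemma~\ref{lem:walk} in an extension.

Conversely, let the edge be invisible and let $p,\ldots,x,d,\ldots,q$ be an inducing path that uses $x\bi d$. If $p=x$, use $x\to d$ instead. Otherwise move from $x$ towards $p$, and let $w$ be the first vertex that equals $p$ or is not a parent of $d$. By invisibility, $w$ is adjacent to $d$. The edge is not $d\to w$, because $w$ has an edge into a parent of $d$. So it is $w\bi d$, or it is $w\to d$ with $w=p$. In every case we obtain an inducing path between $p$ and $q$ in $\M_\sigma$.
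\end{proof}

\begin{lemma}\label{lem:path}
Take a shortest directed path from $d$ to $Y$ avoiding $X$ in some member. It is directed in every member that directs its first edge the same way.
\end{lemma}

\begin{proof}
A chord would be directed forward and would shorten the path. So the interior vertices are unshielded non-colliders, and by (F2) they are non-colliders in every member.
\end{proof}

\subsection{Visibility under Reordering}\label{sec:ascent}

Visibility depends on long bidirected paths whose edges change with the order. We reduce it to reachability in a fixed acyclic graph, whose arcs are switched on by precedences.

Fix $U,W\subseteq V$. For valid $\sigma$, call $c\in U$ \emph{exposed} if $c\in W$ or $\M_\sigma$ has a walk $w\sto c_1\bi\cdots\bi c_m=c$ with $w\in W$ and all $c_i\in U$. In this subsection, districts are those of $\M_\sigma[U]$. Exposure is constant on each district.

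A \emph{block} is a component of $U$ under the edges with two definite arrowheads. Write $F(v)$ for the block of $v$. A vertex is \emph{bad} if it lies in $W$, or in a block that receives a definite arrowhead from a vertex of $W$. Bad vertices of $U$ are always exposed. Each block is either entirely bad or has no bad vertex. In the latter case the block and its vertices are \emph{good}.

For a good block $F$ and $t\in(U\cup W)\setminus F$, there is an \emph{arc} $F\lhd t$ if
\begin{itemize}
\item every $v\in F$ is adjacent to $t$ and satisfies $v\sq t$;
\item every vertex with a definite arrowhead into $F$ is adjacent to $t$;
\item $t\in W$, or $t\nsq v$ for all $v\in F$.
\end{itemize}
Arcs are transitive. Indeed, suppose that $F\lhd u$ and $F(u)\lhd t$. Every vertex of $F$, and every vertex with a definite arrowhead into $F$, has a definite arrowhead into $u$ and so is adjacent to $t$. The other requirements for $F\lhd t$ follow from transitivity of $\sq$. In particular, there is no cycle of arcs.

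Let $L(F)$ be the union of $F$ and all good blocks with an arc to a vertex of $F$. Then $F\lhd u$ implies $L(F)\subseteq L(F(u))$ for good $u$. Blocks, arcs and the sets $L(F)$ do not depend on the order. Given $\sigma$, let $\lambda(F)$ be the last vertex of $L(F)$. Call $F\lhd t$ \emph{open} if $t<\lambda(F)$, and call $F$ \emph{closed} if it has no open arc. A vertex \emph{escapes} if it is bad or a sequence of open arcs leads from its block to a bad vertex.

\begin{lemma}[Inheritance]\label{lem:inherit}
Let $s\neq t$ and $s\sq t$. Suppose that $\M_\sigma$ has a collider walk from $t$ into $s$ with interior in $\dn t$.
\begin{itemize}
\item[(i)] If $p\sto c_1\bi\cdots\bi c_m=s$ is a walk whose displayed arrowheads are definite, and all $c_i\sq t$, then $p$ is adjacent to $t$ and $t\nsq p$.
\item[(ii)] If $s\in U\setminus W$ is bad and $t\in U$, then $t$ is bad.
\item[(iii)] If $s$ is good, $t\in(U\cup W)\setminus F(s)$ is adjacent to $s$, and either $t\in W$ or $t\nsq s$, then $F(s)\lhd t$.
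\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $c_1\sq t$ and $c_1\nsq p$, we have $t\nsq p$. Concatenate the two walks and apply Lemma~\ref{lem:walk}.

(ii) Take a walk $w\sto c_1\bi\cdots\bi s$ with definite arrowheads, $w\in W$ and all $c_i\in F(s)$. If all $c_i\sq t$, then by (i) $w$ has a definite arrowhead into $t$. Otherwise apply (i) with $p$ the last $c_i$ such that $c_i\nsq t$. This puts $t$ in $F(s)$.

(iii) Move through $F(s)$ from $s$ along definite bidirected edges. By (i), each new vertex $p$ is adjacent to $t$ and has $t\nsq p$. Also $p\sq t$, since otherwise $t\in F(s)$ or $F(s)$ is bad. One more application of (i) gives the second requirement for an arc.
\end{proof}

\begin{lemma}[Exposure is reachability]\label{lem:ascent}
If $F\lhd t$ is open, then $t$ has an edge into the district of $F$, and $t$ lies in that district unless $t\in W$. A vertex of $U$ is exposed if and only if it escapes.
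\end{lemma}

\begin{proof}
Put $v=\lambda(F)$. If $v\notin F$, then $F(v)\lhd u$ for some $u\in F$, and $u<v$ gives $u\bi v$. So $v$ is in the district of $F$. By transitivity, an open arc $F\lhd t$ gives $t\in E_\sigma(v)$. Hence $t\sto v$, and $t\bi v$ if $t\notin W$. This proves the first statement, and shows that escaping vertices are exposed.

\emph{Claim: if $F\lhd t$ and $F\lhd t'$ are open and $t'$ escapes, then $t$ escapes.} We induct on the number of arcs that $t'$ needs to escape. We may assume that $t$ is good and $t'\notin F(t)$. Both vertices lie in $E_\sigma(v)$, so they are adjacent.

Suppose first that $t'\in W$ or $t'\nsq t$. Then $t\sq t'$, since otherwise $t$ is bad or $t'\in F(t)$. Lemma~\ref{lem:inherit}(iii), applied to $t'\sto v\bi t$, gives $F(t)\lhd t'$. This arc is open because $v\in L(F(t))$. So $t$ escapes.

Now suppose that $t'\notin W$ and $t'\sq t$. Lemma~\ref{lem:inherit} applies to $t\bi v\bi t'$. By (ii), $t'$ is good. It therefore has an open arc $F(t')\lhd t''$ with $t''$ escaping in fewer steps. It suffices to find a block with open arcs to both $t$ and $t''$. If $t\nsq t'$, then $F(t')$ is such a block by (iii).

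If instead $t\sq t'$, then $F(t')=\{t'\}$, since by (i) a neighbor of $t'$ along a definite bidirected edge in $U$ would lie in $F(t)$. The vertex $v'=\lambda(F(t'))$ satisfies $v'\ge v>t'$, so $F(v')\lhd t'$. In particular $t\notin F(v')$. By (i), $v'$ is adjacent to $t$ and $t\nsq v'$. Since $v'\sq t$ and $t<v'$, part (iii) applied to the edge $t\bi v'$ gives an open arc $F(v')\lhd t$. The arc $F(v')\lhd t''$ exists by transitivity and is open because $t''<v'$. This proves the claim.

Finally, we follow a walk that witnesses exposure. If its first edge $w\sto c_1$ ends at a good vertex, then $w\in E_\sigma(c_1)$, and (iii) gives an open arc $F(c_1)\lhd w$. So $c_1$ escapes. Any bidirected edge between two blocks can be written $s\bi t$ with $t\in E_\sigma(s)$ and $t\nsq s$. If $s$ is bad, so is $t$, by definition when $s\in W$ and by (ii) otherwise. If $s$ is good, then (iii) gives an open arc $F(s)\lhd t$, and by the claim $s$ escapes exactly when $t$ does. So every $c_i$ escapes.
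\end{proof}

Say that $x\in\dn d$ is \emph{hidden} (for $d$) in a valid order if it is not exposed for $U=\dn d$ and $W=W_d$. If $x$ is hidden in some admissible order, then $x\to d$ is not firm. Lemma~\ref{lem:walk} shows that, for $x\in\dn d\setminus\{d\}$,
\begin{equation}\label{eq:hidden}
\text{a collider walk from $d$ into $x$ inside $\dn d$ makes $x$ hidden.}
\end{equation}

Suppose that admissible orders $\tau_1,\tau_2$ differ by exchanging two consecutive clusters $A,B$, with $A$ first in $\tau_1$ and the inner orders unchanged. An \emph{interleaving} shuffles $A$ with $B$, keeps both inner orders, and leaves all other vertices in place. It is valid by monotonicity, but usually not admissible.

\begin{lemma}[Interleaving]\label{lem:shuffle}
If $x\neq d$ lies in the district of $d$ in $\M_\sigma[\dn d]$ for an interleaving $\sigma$, then $x$ is hidden in $\tau_1$ or in $\tau_2$.
\end{lemma}

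\begin{proof}
Use the blocks and arcs for $U=\dn d$ and $W=W_d\cup\{d\}$. Let $R$ be the district of $d$ in $\sigma$, with $d$ removed. By \eqref{eq:hidden}, the vertices of $R$ are hidden in $\sigma$. Since $d$ has no definite arrowhead into $U$, the set $R$ is a union of good blocks. Its vertices are exposed for the present $W$. By Lemma~\ref{lem:ascent}, arcs from $R$ that are open in $\sigma$ end in $R\cup\{d\}$, and from every block of $R$ they lead to $d$.

We show that each block $F\subseteq R$ is hidden in $\tau_1$ or $\tau_2$, assuming this for the blocks of $R$ to which $F$ has arcs. If some arc $F\lhd t$ is open in all three orders, we are done: use \eqref{eq:hidden} if $t=d$, and otherwise use the fact that $F$ and $t$ share a district in both $\tau_i$. This covers the case $\lambda(F)\notin A\cup B$, where $\lambda(F)$ has the same predecessors in all three orders. So assume $\lambda(F)\in A\cup B$.

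Suppose that $L(F)$ misses one of the clusters, say $B$. Then $\lambda(F)$ is the same vertex in all three orders, and it has its smallest set of predecessors in $\tau_1$. Either $F$ is closed in $\tau_1$, and so hidden there, or it has an arc that is open in all three orders.

Suppose that $L(F)$ meets both clusters. Follow arcs open in $\sigma$ from $F$ to $d$. Let $t$ be the first target such that $t=d$ or $\lambda(F(t))$ comes after $A\cup B$. Then $t$ itself does not come after $A\cup B$. So the arc $F\lhd t$ is open in $\tau_1$ if $t\notin B$, and in $\tau_2$ if $t\notin A$. The later arcs of the route are open in all three orders. Thus open arcs lead from $F$ to $d$ in one of the $\tau_i$, and \eqref{eq:hidden} applies.
\end{proof}

\subsection{Soundness}

\begin{theorem}[Soundness]\label{thm:sound}
Under conditions (a) and (b), the effect equals $\Phi_{\M_\sigma}(P)$ in every model of every admissible diagram.
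\end{theorem}

\begin{example}
Let the only independence among $a,b,c,c'$ be $a\perp b\mid\{c,c'\}$, and take clusters $\{c,b\}$ and $\{c',a\}$. The orders $(c,b,c',a)$ and $(c',a,c,b)$ are admissible. A member with no directed edge between the clusters would contain $c\to b$, $c'\to a$ and the inducing path $a\bi c\bi c'\bi b$, which is impossible. So the admissible MAGs are not connected by single mark changes.
\end{example}

The proof therefore passes through orders that are not admissible, and Lemma~\ref{lem:shuffle} controls what happens there.

Fix the state spaces. Write $\G\sim\G'$ if $\mathcal{V}(\G)=\mathcal{V}(\G')$ and either both diagrams have hedges, or neither does and $\Phi_\G=\Phi_{\G'}$ at all positive laws in this variety. This is an equivalence relation. Moreover,
\begin{equation}\label{eq:sim}
\text{if $\G\subseteq\G'$, $\mathcal{A}(\G)=\mathcal{A}(\G')$, and $\G$ has a hedge whenever $\G'$ does, then $\G\sim\G'$.}
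\end{equation}
Indeed, the two varieties are nested, irreducible and of equal dimension by (F4), so they coincide. If there is no hedge, both rational functions equal the effect on models of $\G$, whose laws are Zariski dense.

In an extension $\G$ of a member $\M$, write $u\Leftrightarrow v$ if a bidirected path inside $\An(\{u,v\})$ joins $u$ and $v$. Call a set \emph{linked} if it is connected under $\Leftrightarrow$. Call $\G$ \emph{safe} if it has no edge $x\to d$ with $x\in X$, $d\in D(\M)$ and $x\Leftrightarrow d$.

\begin{lemma}\label{lem:top}
Every linked set $K$ contains a set $K^*$ that is connected in $\M$ and has the same parents and sinks. If $\G$ is safe and $(S,H)$ satisfies the definition of a hedge with ``linked'' in place of ``connected'', then $(S^*,H^*)$ is a hedge in $\M$. Hence $\M\sim\G$ for every safe extension.
\end{lemma}

\begin{proof}
Vertices related by $\Leftrightarrow$ are adjacent. Suppose that $u\to v$ and $u\Leftrightarrow v$. Then every parent of $u$ is adjacent to $v$ by Lemma~\ref{lem:walk}, so $\pa(u)\subseteq\pa(v)$. Also $p\Leftrightarrow u$ implies $p\Leftrightarrow v$ for $p\ne v$.

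Consider a shortest $\Leftrightarrow$-path in $K$ from a vertex $u$ to a sink of $K$. By the last observation, no interior vertex is a parent of a path neighbor, and neither is the sink. So all steps are bidirected edges of $\M$, except that the first may be directed out of $u$. It follows that all sinks of $K$ lie in one district $K^*$ of $\M[K]$, and that each $u\in K\setminus K^*$ has a child $v\in K^*$ with $u\Leftrightarrow v$. Hence $\pa(K^*)=\pa(K)$ and $\sk(K^*)=\sk(K)$. In particular $\mathcal{A}(\G)=\mathcal{A}(\M)$.

For the pair $(S,H)$ we have $\sk(H^*)=\sk(H)\subseteq\sk(S)\subseteq S^*$. So $S^*$ meets the district $H^*$ and lies in it. If $H^*$ missed $X$, it would lie in $D(\M)$. A vertex $x\in H\cap X$ would then have a child $d\in H^*$ with $x\Leftrightarrow d$, contradicting safety. So $(S^*,H^*)$ is a hedge, and \eqref{eq:sim} applies.
\end{proof}

\begin{lemma}\label{lem:move}
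Let $a\to b$ be an edge of a member $\M$, and suppose that adding $a\bi b$ gives a safe extension $\G$. Let $\M^\circ$ be $\G$ without $a\to b$. Then $\M\sim\M^\circ$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:top}, it suffices to check \eqref{eq:sim} for $\M^\circ\subseteq\G$. We have $\pa(a)\subseteq\pa(b)$, and $c\bi a$ implies $c\Leftrightarrow b$ for $c\neq b$. So deleting $a$ from a connected set that contains $b$ leaves a linked set with the same parents and sinks in $\G$. Also $D(\G)\setminus\{a\}\subseteq D(\M^\circ)$.

Let $K$ witness $J\in\mathcal{A}(\G)$. A witness in $\M^\circ$ is given by $K$ if $b\notin K$, by $K\cup\{a\}$ if $b\in K$ and $a\in J$, and by $(K\setminus\{a\})^*$ if $b\in K$ and $a\notin J$.

Let $(S,H)$ be a hedge in $\G$. If $a\in S$ and $b\in D(\G)$, add $b$ to both sets and delete $a$ from both. If $a\in H\setminus S$ and $b\in H$, delete $a$ from $H$. In this second case $H$ still meets $X$: otherwise $a\in X$ and $b\in D(\G)$, contradicting safety. In both cases Lemma~\ref{lem:top} gives a hedge of $\M$ that avoids $a$, and this is a hedge of $\M^\circ$. In all other cases $(S,H)$ is already a hedge of $\M^\circ$.
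\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
First, if $\tau$ is admissible, every extension of $\M_\tau$ is safe. An edge $x\to d$ with $x\in X$ and $d\in D(\M_\tau)$ is relevant, so it is visible by (a). A witnessing walk followed by a path for $x\Leftrightarrow d$ would contradict Lemma~\ref{lem:walk}.

Second, any two admissible orders $\rho,\tau$ are joined by a sequence of admissible orders. Each step either transposes consecutive vertices of one cluster or exchanges consecutive clusters. To see this, let $C$ be the last cluster of $\tau$. Rearrange $C$ within $\rho$ to match $\tau$, moving its vertices to their places one at a time, last vertex first. Then move $C$ to the end. A vertex being moved only has predecessors that it has in $\tau$, and other vertices only lose predecessors, so monotonicity applies. Repeat with the remaining clusters. Finally, break each exchange of clusters into transpositions of consecutive vertices through interleavings.

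Third, let $\rho,\rho'$ be consecutive orders in this refined sequence, with $a,b$ transposed. We show that $\M_\rho\sim\M_{\rho'}$. If the graphs differ, we may assume that $\M_\rho$ has $a\to b$. Let $\G$ be $\M_\rho$ with $a\bi b$ added. There are two cases.
\begin{itemize}
\item $\M_{\rho'}$ has $a\bi b$. Then $\rho$ is topological for $\M_{\rho'}$, and $\G$ is an extension by Theorem~\ref{thm:order}.
\item $\M_{\rho'}$ has $b\to a$. Any other vertex $c$ with $c\sto a$ is adjacent to $b$, by Lemma~\ref{lem:walk} in $\M_{\rho'}$. Since $a\sq b\sq a$ and $a,b$ are consecutive, the edges from $c$ to $a$ and to $b$ carry the same marks. The same holds with $a,b$ exchanged. So a collider path that uses $a\bi b$ and another edge can be shortened to avoid $a\bi b$, and a bidirected path stays bidirected. Again $\G$ is an extension.
\end{itemize}
We check that $\G$ is safe. By the first step we may assume that $\rho,\rho'$ are interleavings for $\tau_1,\tau_2$. Suppose that $x\to d$ violates safety.

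This edge is relevant. Let $p$ follow $d$ on a shortest directed path to $Y$ avoiding $X$, and omit $p$ if $d\in Y$. By Lemma~\ref{lem:path}, it suffices that some $\tau_i$ keeps $x<d<p$. If $x\notin A\cup B$, both keep $x<d$ and one keeps $d<p$. If, say, $x\in A$, then $A\subseteq X$, so $d,p\notin A$ and $\tau_1$ keeps both.

But the edge is not firm. If $(x,d)=(a,b)$, one of the $\tau_i$ has $d<x$. Otherwise the path for $x\Leftrightarrow d$ gives a bidirected path inside $\dn d$, in $\M_{\rho'}$ in the first case and in $\M_\rho$ in the second. By Lemma~\ref{lem:shuffle}, $x$ is then hidden in an admissible order. This contradicts (a), so $\G$ is safe.

In the first case, Lemma~\ref{lem:move} now gives $\M_\rho\sim\M_{\rho'}$. In the second, it applies by symmetry to both graphs with the same $\M^\circ$.

Finally, take an admissible diagram $\G_0$ and a topological order $\tau$ of it that respects the clusters. Theorem~\ref{thm:order}, Lemma~\ref{lem:top} and the steps above give
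\[
\G_0\cup\M_\tau\ \sim\ \M_\tau\ \sim\ \M_\sigma .
\]
By (b), none of these diagrams has a hedge. Every model of $\G_0$ is a model of $\G_0\cup\M_\tau$, so its effect equals $\Phi_{\G_0\cup\M_\tau}(P)=\Phi_{\M_\sigma}(P)$.
\end{proof}

\subsection{Completeness}

\begin{theorem}[Completeness]\label{thm:complete}
If (a) or (b) fails, the effect is not identifiable.
\end{theorem}

An edge may be relevant in one order and fail to be firm because of a different order. We need a single path that carries the same law in both.

\begin{proof}
If (b) fails, apply (F3) to the admissible diagram $\M_\sigma$.

Suppose that (a) fails. Choose an admissible $\rho$ and a directed path $x\to p_1\to\cdots\to p_r\in Y$ in $\M_\rho$ such that $x\in X$, all $p_i\notin X$, the first edge is not firm, and $r$ is least. Then $p_1,\ldots,p_r$ has no chord, and if $x$ is adjacent to $p_2$, the edge $x\to p_2$ is firm.

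Choose an admissible $\tau$ in which $x\to p_1$ is absent or invisible. In the first case put $\G=\M_\tau$. In the second, add $x\bi p_1$ to $\M_\tau$. By Lemma~\ref{lem:vis}, $\G$ is admissible. It contains a path $x\ots p_1,\ldots,p_r$ whose interior marks are those of $\M_\tau$.

This path has no collider. By (F2), the only candidate is $p_1$, and only if $x$ is adjacent to $p_2$. In that case $x\to p_2$ is visible in $\M_\tau$. A witnessing walk followed by $x\bi p_1\ots p_2$ would contradict Lemma~\ref{lem:walk}, because $p_1\sq p_2$.

Let $x,p_1,\ldots,p_r$ be a Markov chain of uniform bits in which neighbors agree with probability $3/4$. Let all other variables be independent uniform bits. This positive law can be generated along any collider-free path on these vertices: use noisy copies along directed edges, and generate the two ends of a bidirected edge from one exogenous variable. In the resulting model of $\M_\rho$, setting $x=1$ gives $p_r=1$ with probability $(1+2^{-r})/2$. In the model of $\G$, nothing depends on $x$ and this probability is $1/2$.
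\end{proof}

\subsection{Computational Complexity}\label{sec:poly}

\begin{theorem}[Polynomial time]\label{thm:poly}
Algorithm~\ref{alg} can be implemented in time polynomial in $|V|$.
\end{theorem}

The difficult step is to decide whether $x$ is hidden in some admissible order. This can depend on many arcs at once. We show that orders witnessing single arcs can be spliced, provided that we record the cluster containing $\lambda(F)$.

\begin{proof}
Steps 1 and 3 are polynomial. For Step 2, take adjacent $x\in X$ and $d\notin X$ with $x\sq d$. If $d\in Y$, the edge is relevant exactly when \textsc{Order} can satisfy $x<d$. Otherwise, for each $p$, request one admissible $\rho$ with $x<d<p$ and test whether $d\in D(\M_\rho)$. By Lemma~\ref{lem:path}, some test succeeds exactly when the edge is relevant.

The edge is firm exactly when no admissible order has $d<x$ and no admissible order hides $x$. The first condition takes one call to \textsc{Order}. For the second, compute the blocks and arcs for $U=\dn d$ and $W=W_d$. A bad $x$ is never hidden. For a good block $F$ and a cluster $C$, call $(F,C)$ \emph{winning} if some admissible order hides $F$ and has $\lambda(F)\in C$. Mark pairs by the following rules until nothing changes.
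\begin{itemize}
\item[(R1)] Mark $(F,C)$ if, in some admissible order with $\lambda(F)\in C$, the block $F$ is closed or has an open arc into a closed good block.
\item[(R2)] Mark $(F,C)$ if some $(F',C')$ with $C'\neq C$ is marked, and some admissible order has $\lambda(F)\in C$, $\lambda(F')\in C'$ and an open arc from $F$ into $F'$.
\end{itemize}
Once the target of the arc and the vertices $\lambda(F),\lambda(F')$ are chosen, each premise is a set of precedences. So polynomially many calls to \textsc{Order} suffice. We show that $F$ is hidden in some admissible order exactly when some pair $(F,C)$ is marked.

\emph{Marked pairs are winning.} For (R1) this is Lemma~\ref{lem:ascent}. For (R2), let $\rho$ be the order in the rule, with open arc $F\lhd t$, and let $\tau$ witness that $(F',C')$ is winning. Let $T$ be the union of the clusters before $C'$ in $\tau$. List $T$ as in $\rho$, followed by $V\setminus T$ as in $\tau$. This order is admissible by monotonicity.

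Every good block $F''$ reachable from $F'$, including $F'$, has $L(F'')\supseteq L(F')$. So $\lambda(F'')\notin T$, and $F''$ has the same open arcs as in $\tau$. Thus $F'$ remains hidden. The set $L(F)\cup\{t\}$ is contained in $L(F')$, and it misses $C'$ because $C$ precedes $C'$ in $\rho$. It therefore lies in $T$ and is ordered as in $\rho$. Hence $\lambda(F)\in C$ and $F\lhd t$ is open. So $F$ shares a district with $F'$ and is hidden.

\emph{Hidden blocks are marked.} Let an admissible order hide $F$. Within each cluster, sort the vertices stably by a linear extension of the equivalence classes of $\sq$. This only shrinks the sets $E(v)$. The new order is therefore admissible and gains no arrowheads, so it still hides $F$. In this order, the good target of an open arc from any block $F'$ lies in a cluster strictly before that of $\lambda(F')$.

We show that every hidden block $F$ is marked together with the cluster $C$ of $\lambda(F)$, assuming this for the hidden blocks to which $F$ has arcs. If $F$ is closed, use (R1). Otherwise all its open arcs enter hidden good blocks. Choose one such block $F'$ that has no arc into another of them. If $\lambda(F')\notin C$, use (R2). If $\lambda(F')\in C$, an open arc $F'\lhd t$ would have $t$ before $C$. Then $F\lhd t$ would be open, contradicting the choice of $F'$. So $F'$ is closed and (R1) applies.
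\end{proof}

The bound starts from the PAG. For MAGs of bounded degree, the PAG itself can be learned with polynomially many independence tests \cite{CMH13}.

\subsection{Unknown Partition}

Now drop Assumption~\ref{ass:adm}. Let $\mathcal{U}$ be the union of all diagrams whose MAG is in $\MM$. For a partition $\Pi$, contract each cluster of $\mathcal{U}$ and delete loops. The result $\mathcal{U}/\Pi$ is the smallest cluster graph that covers every one of these diagrams. Call $\Pi$ \emph{identifying} if $\mathcal{U}/\Pi$ is acyclic and every macro effect is identifiable from it as a cluster DAG.

\begin{corollary}[Canonical clusters]\label{cor:finest}
There is a unique identifying partition that refines all the others. It can be computed from the PAG in polynomial time.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:order} and Lemma~\ref{lem:vis}, $\mathcal{U}$ is the union of the graphs $\M_\sigma$ over valid $\sigma$, with a bidirected edge added beside each invisible edge. For singleton clusters, \textsc{Order} decides which edges occur in some $\M_\sigma$. The marking procedure, run with the precedence $u<v$, decides whether $u\to v$ can be invisible. So $\mathcal{U}$ is computable in polynomial time.

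Identifiability in a cluster DAG is identifiability in the same graph read as a diagram \cite{Anand23}. All effects in a diagram are identifiable exactly when no directed edge lies within a district. Indeed, every hedge contains such an edge. Conversely, given such an edge $x\to y$, let $H$ be a bidirected path from $x$ to $y$. Then $(H\setminus\{x\},H)$ is a hedge for the effect of $x$ on all other vertices.

Start from singletons. Repeatedly merge the clusters on a directed cycle of the current quotient, or the two ends of a directed edge within one of its districts. If the current partition refines an identifying partition $\Pi$, the merged clusters lie in one cluster of $\Pi$, since otherwise the same obstruction would appear in $\mathcal{U}/\Pi$. After fewer than $|V|$ merges no obstruction remains. The result is identifying and refines every identifying partition.
\end{proof}

\section{Conclusion}

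Given micro-level independences and an acyclic but unknown cluster graph, a macro effect is identifiable exactly when its relevant edges are firm and one canonical MAG has no hedge. Both conditions can be checked in polynomial time from the PAG, under arbitrary latent confounding. Without a given partition, the PAG determines a unique finest cluster DAG that identifies all macro effects.

The results assume finitely valued variables, a correct PAG and no selection bias. They take conditional independences as the only information that the data provide about the diagram. Natural next questions concern continuous variables, conditional effects, and treatments that contain only part of a cluster. The last of these would need a replacement for the one step in the proof of Theorem~\ref{thm:sound} that uses $A\subseteq X$.

\section*{LLM Usage Disclosure}

This paper, including its proofs, was written by a large language model. The proofs have not been machine-checked.

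\end{document}
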